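# COMPACTIFICATION, PENALIZATION, AND THE WORST-CASE COMPLEXITY OF A NEWTON-GRADIENT METHOD FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity problem can be compactified to a variational inequality on a simplex and then solved by minimizing a merit function $\Phi_\mu=\|H\|^2$, built on the Fischer–Burmeister function with penalty $\mu$. We ask whether these two devices affect the speed of minimization. Let the dimension be fixed, the operator monotone with Lipschitz Jacobian, and $\mu\in[0,1]$. It is proved that $\|\nabla\Phi_\mu\|\ge c\|H\|^2(\mu+\|H\|)$ on bounded sets. On a polyhedron in standard form, this inequality holds uniformly in the operator if and only if the polyhedron is bounded. On a simplex with at least four vertices, the safeguarded Newton-gradient method, started in a suitable level set, has worst-case complexity $\Theta(\varepsilon^{-2}(\mu+\varepsilon)^{-2})$ for reaching $\|H\|\le\varepsilon$. So compactification and a fixed penalty together solve strictly feasible monotone complementarity problems in $O(\varepsilon^{-2})$ iterations, whereas with either device alone the method may need $\Omega(\varepsilon^{-4})$.

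**Key words.** variational inequalities, complementarity, compactification, gradient inequality, worst-case complexity

**AMS subject classifications.** 90C33, 90C30, 90C60

## 1. Introduction

We are concerned with the cost of solving a monotone variational inequality problem (VIP) through a merit function. Given $G:\mathbb R^m\to\mathbb R^m$ and $\mathcal S=\{x\ge0\mid \mathbf 1^Tx=1\}$, the problem is to find $x\in\mathcal S$ with $\langle G(x),y-x\rangle\ge0$ for all $y\in\mathcal S$. Andreani and Martínez [2] reduced the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0$$

to this form by bounding the sum of the variables. They then minimized, over $z=(x,v,\lambda)$, the function $\Phi_\mu(z)=\|H(z)\|^2$, where

$$H(z)=\Big(\sqrt{\rho_0}\,(G(x)+\lambda\mathbf 1-v),\ \sqrt{\rho_1}\,(\mathbf 1^Tx-1),\ \psi_\mu(x_1,v_1),\dots,\psi_\mu(x_m,v_m)\Big)\tag{1.1}$$

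and $\rho_0,\rho_1>0$. Here

$$\varphi(s,t)=s+t-\sqrt{s^2+t^2},\qquad\psi_\mu(s,t)=\varphi(s,t)+\mu s_+t_+$$

are the Fischer–Burmeister function and its penalized version [4].

In [2] compactification serves to obtain bounded level sets and to exclude spurious stationary points, and the values of $\mu$ are compared by experiment. Our question is whether compactification also changes the *number of iterations*, and how that number depends on $\mu$.

An example shows what is at stake. Without compactification one minimizes

$$\Psi_\mu(x)=\sum_{i=1}^n\psi_\mu(x_i,F_i(x))^2.\tag{1.2}$$

Let $n=1$ and $F\equiv\pm\varepsilon$ near $x=1$, so that the residual has order $\varepsilon$.

(1) With the plus sign, $\Psi_\mu'(1)$ has order $\varepsilon^2(\mu+\varepsilon)$, and the penalty helps.

(2) With the minus sign, $\Psi_\mu'(1)$ has order $\varepsilon^3$ for every $\mu$.

We will see that the second situation cannot occur alone on a bounded domain. There, near-stationarity with respect to the multipliers forces negative residuals to be accompanied by comparable positive ones. Table 1.1 shows the consequences for the Newton-gradient method of [2].

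TABLE 1.1. *Worst-case number of iterations to residual $\varepsilon$ for strictly feasible monotone NCPs with Lipschitz Jacobian, fixed $n\ge3$, and small initial merit value.*

| Reformulation | $\mu=0$ | $\mu\in(0,1]$ fixed |
|---|---|---|
| Direct (1.2) | $\Omega(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-4})$ |
| Compactified (1.1) | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2})$ |

That stationary points of such merit functions solve monotone problems is classical [2, 6, 8, 11]. Asymptotically stationary sequences were studied in [7]. In [4] the penalty was supported by level set results and numerical evidence. The closest complexity result that we know is due to Ueda and Yamashita [14]. For a Levenberg–Marquardt method they obtain $O(\varepsilon^{-2})$ iterations to make the *gradient* smaller than $\varepsilon$, and a logarithmic bound for uniform P-functions. Gradient inequalities for the D-gap function, under a regularity condition, appear in [12]. Our bounds concern the *residual* and need no strong monotonicity, nonsingularity, or error bound for the solution set. We know of no earlier separation of $\psi_\mu$ from $\varphi$ in worst-case complexity.

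In section 2 we make the reduction to the simplex quantitative. In section 3 we prove the gradient inequality, show that boundedness is necessary for it, and treat the two smooth reformulations of [2]. The upper complexity bound is given in section 4 and the lower bounds in section 5. Section 6 discusses the scope of the results.

## 2. Quantitative reduction to the simplex form

Norms are Euclidean. Let $\mathcal M_m(L)$ be the set of monotone maps $G:\mathbb R^m\to\mathbb R^m$ with $L$-Lipschitz Jacobian and $\|G(0)\|,\|G'(0)\|\le L$. Fix $\theta>0$ such that

$$\sqrt{m\theta}+\sqrt{\theta/\rho_1}<1.\tag{2.1}$$

If $x^0\in\mathcal S$, then $\Phi_\mu(x^0,0,0)=\rho_0\|G(x^0)\|^2$, which is at most $\theta$ when $\rho_0\le\theta/(9L^2)$.

Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the dimension, $L,\rho_0,\rho_1,\theta$, and the parameters of the algorithm. They never depend on the particular operator, on $\mu$, or on $\varepsilon$.

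LEMMA 2.1. *Let $\mu\in[0,1]$, write $\psi=\psi_\mu$, and let $(s,t)$ range over a fixed disc.*

(i) *$\varphi\le\min\{s,t\}$ and $|\psi|\ge|\varphi|\ge\frac12|\min\{s,t\}|$.*

(ii) *Where $\psi\ne0$, the function $\psi$ is smooth, $0\le\partial_1\psi,\partial_2\psi\le C$, and*

$$\partial_1\psi\,\partial_2\psi=\frac{\varphi^2}{2(s^2+t^2)}+\mu\psi_+\ \ge\ c\psi^2+\mu\psi_+.\tag{2.2}$$

(iii) *$\psi^2$ has a $C$-Lipschitz gradient.*

*Proof.* Put $r=\sqrt{s^2+t^2}$. Since $r\ge\max\{s,t\}$, we have $\varphi\le\min\{s,t\}$. Outside the open positive quadrant, $\psi=\varphi\le0$. Inside it, $\varphi=2st/(s+t+r)$, so $\frac12\min\{s,t\}\le\varphi\le\psi\le C\varphi$. This gives (i).

Next, $\partial_1\varphi\,\partial_2\varphi=(r-s)(r-t)/r^2=\varphi^2/(2r^2)$. In the positive quadrant, Euler's identity $s\,\partial_1\varphi+t\,\partial_2\varphi=\varphi$ gives

$$(\partial_1\varphi+\mu t)(\partial_2\varphi+\mu s)=\partial_1\varphi\,\partial_2\varphi+\mu\psi,$$

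and (ii) follows.

The gradient of $\psi^2$ is continuous and vanishes on the two half-axes where $\psi=0$. Elsewhere its derivative is bounded, because $|\psi|\le Cr$ and $\|\nabla^2\psi\|\le1+1/r$. Integration along segments gives (iii). ∎

The next lemma is the argument of [2, Theorem 4.1], read uniformly in $G$ and $\mu$.

LEMMA 2.2. *The sets $\{\Phi_\mu\le\theta\}$, for $G\in\mathcal M_m(L)$ and $\mu\in[0,1]$, lie in a common ball.*

*Proof.* On these sets $x_i,v_i\ge-\sqrt\theta$ and $|\mathbf 1^Tx-1|\le\sqrt{\theta/\rho_1}$. This bounds $x$, hence $G(x)$, hence $v-\lambda\mathbf 1$. An unbounded sequence would therefore have a subsequence on which every $v_i\to\infty$. Then $\varphi(x_i,v_i)-x_i\to0$, so $\mathbf 1^Tx\le\sqrt{m\theta}+o(1)$. This contradicts (2.1). ∎

Let $\mathcal C_n(L)$ be the set of $F\in\mathcal M_n(L)$ for which there is $\hat x\ge0$ with

$$F(\hat x)>0,\qquad\min_iF_i(\hat x)\ge\langle\hat x,F(\hat x)\rangle+1/L.\tag{2.3}$$

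If a monotone NCP with Lipschitz Jacobian is strictly feasible, that is, $F(x)>0$ for some $x\ge0$, then $x\mapsto F(Mx)$ belongs to $\mathcal C_n(L)$ for large $M$ and $L$. So (2.3) only normalizes the artificial bound to 1. The *compactification* of $F$ is the VIP on $\mathcal S$ with

$$m=n+1,\qquad G(x)=(F(x'),0),\tag{2.4}$$

where a prime on a vector denotes its first $n$ entries.

THEOREM 2.3. *There is $\varepsilon_0>0$ such that, if $F\in\mathcal C_n(L)$, $G$ is given by (2.4), $\mu\in[0,1]$, and $\|H(z)\|\le\varepsilon\le\varepsilon_0$, then $\|\min\{x',F(x')\}\|\le C\varepsilon$.*

*Proof.* By the lemmas, $z$ is bounded, $x_i,v_i\ge-\varepsilon$, and $|\min\{x_i,v_i\}|\le2\varepsilon$. Also $F(x')=v'-\lambda\mathbf 1+O(\varepsilon)$ and $\lambda=v_m+O(\varepsilon)\ge-C\varepsilon$.

Suppose that $x_m\le2\varepsilon$, so that $\mathbf 1^Tx'=1+O(\varepsilon)$. Condition (2.3) implies $\mathbf 1^T\hat x<1$. By (2.3) and monotonicity,

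$$1/L-C\varepsilon\le\langle F(\hat x),x'-\hat x\rangle\le\langle F(x'),x'-\hat x\rangle\le-\lambda(1-\mathbf 1^T\hat x)+C\varepsilon\le C\varepsilon.$$

This is impossible for small $\varepsilon$. Hence $|v_m|\le2\varepsilon$, $\lambda=O(\varepsilon)$, and $F(x')=v'+O(\varepsilon)$. ∎

## 3. Gradient inequalities

To isolate the role of compactness, in this section we replace $\mathcal S$ by a nonempty polyhedron $P=\{x\in\mathbb R^m\mid Ax=q,\ x\ge0\}$. The first two blocks of (1.1) become $\sqrt{\rho_0}\,(G(x)+A^T\lambda-v)$ and $\sqrt{\rho_1}\,(Ax-q)$. We consider pairs $(G,z)$, with $G$ continuously differentiable, such that

$$\langle G'(x)d,d\rangle\ge0\ \ \forall d\in\mathbb R^m,\qquad\|z\|,\ \|G(x)\|,\ \|G'(x)\|\le R.\tag{3.1}$$

Constants may also depend on $A$, $q$, and $R$.

THEOREM 3.1. *Assume that $P$ is bounded. Then, for all $\mu\in[0,1]$ and all $(G,z)$ satisfying (3.1),*

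$$\|\nabla\Phi_\mu(z)\|\ge c\,\|H(z)\|^2\,\big(\mu+\|H(z)\|\big).\tag{3.2}$$

*Proof.* Write $\psi_i=\psi_\mu(x_i,v_i)$, and let $(a_i,b_i)$ be the gradient of $\frac12\psi_\mu^2$ at $(x_i,v_i)$. Put $p=\rho_0(G(x)+A^T\lambda-v)$ and $\sigma=\rho_1(Ax-q)$. The blocks of $\frac12\nabla\Phi_\mu$ are

$$g_x=G'(x)^Tp+A^T\sigma+a,\qquad g_v=b-p,\qquad g_\lambda=Ap.\tag{3.3}$$

Let

$$N=\|H(z)\|,\qquad\eta=\|(g_x,g_v,g_\lambda)\|,\qquad\pi=\max_i(\psi_i)_+.$$

Since $N\le C$, we may assume that $\eta\le N$. Then $p$, $\sigma$, and, by (3.3), $a$ are $O(N)$.

We begin with the inner product used in the stationarity proofs of [8, 11]. By (3.3) and (3.1),

$$\langle a,b\rangle=\langle a,g_v\rangle+\langle g_x,p\rangle-\langle\sigma,g_\lambda\rangle-\langle G'(x)p,p\rangle\le CN\eta.\tag{3.4}$$

Each $a_ib_i$ is nonnegative, so (2.2) gives

$$\pi^3(\mu+\pi)\le CN\eta.\tag{3.5}$$

The main point is that the positive residuals control all the others:

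$$N\le C(\pi+\eta).\tag{3.6}$$

Since $P$ is bounded, Gordan's theorem of the alternative gives $y$ with $A^Ty>0$. We have $\langle A^Ty,b\rangle=\langle y,Ag_v+g_\lambda\rangle=O(\eta)$, and $b_i\le C\pi$ for all $i$. Therefore $\|b\|\le C(\pi+\eta)$. By (3.3),

$$\|p\|+\|A^T\sigma+a\|\le C(\pi+\eta).\tag{3.7}$$

Hoffman's bound [10] states that $\operatorname{dist}(x,P)\le C(\|Ax-q\|+\|(-x)_+\|)$. So there is $\tilde x\in P$ with $\|x-\tilde x\|\le CN$. Multiplying $A^T\sigma+a$ by $x-\tilde x$, we get

$$\rho_1\|Ax-q\|^2+\langle a,x-\tilde x\rangle\le CN(\pi+\eta).\tag{3.8}$$

Let $I=\{i\mid x_i<0\le v_i\}$. For $i\in I$ we have $a_i\le\psi_i<0$ and $|\psi_i|\le2|x_i|$, so $a_i(x_i-\tilde x_i)\ge\psi_i^2/2$. For $i\notin I$, either $0\le\psi_i\le\pi$, or $v_i<0$, in which case $\partial_2\psi\ge1$ and $|\psi_i|\le|b_i|$. Thus $|\psi_i|+|a_i|\le C(\pi+\eta)$ for $i\notin I$. Together with (3.7) and (3.8), this bounds every term of $\Phi_\mu=N^2$ by $CN(\pi+\eta)$, which proves (3.6).

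If $\eta\ge\pi$, then $\eta\ge cN$ and (3.2) holds. Otherwise $\pi\ge cN$, and (3.2) follows from (3.5). ∎

On an unbounded polyhedron the gain due to $\mu$ is lost.

THEOREM 3.2. *Assume that $P$ is unbounded. Then there is $R$ such that, for all small $\varepsilon>0$, some pair $(G,z)$ with $G$ constant satisfies (3.1) and, for every $\mu\ge0$,*

$$\|H(z)\|\ge c\varepsilon,\qquad\|\nabla\Phi_\mu(z)\|\le C\varepsilon^3.$$

*Proof.* Take $d\ge0$, $d\ne0$, with $Ad=0$, and $x\in P$ with $x_i\ge1$ whenever $d_i>0$. For $s$ in a compact subset of $(0,\infty)$ and $t\to0$,

$$\varphi(s,t)=t+O(t^2),\qquad\partial_1\varphi=O(t^2),\qquad\partial_2\varphi=1+O(t).\tag{3.9}$$

So we can choose $v\le0$, $v=O(\varepsilon)$, such that $b=-\varepsilon d$. Then $a=O(\varepsilon^3)$. Take $\lambda=0$ and $G\equiv v-\varepsilon d/\rho_0$. Then $p=-\varepsilon d$ and $\sigma=0$, so the vector (3.3) equals $(a,0,0)$. ∎

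We finish this section with the smooth reformulations studied in [2]. In them, $\sum_i\psi_i^2$ is replaced by $T=\langle x,v\rangle^2$ or $T=\sum_i(x_iv_i)^2$, and the resulting function $\Phi$ is minimized subject to $x,v\ge0$. Let $\mathcal N(z)$ be the normal cone to these constraints.

THEOREM 3.3. *Assume that $P$ is bounded, $x,v\ge0$, and (3.1) holds. Then, for both smooth reformulations, $\operatorname{dist}(-\nabla\Phi(z),\mathcal N(z))\ge c\,\Phi(z)$.*

*Proof.* The distance equals $2\|(g_x,g_v,g_\lambda)\|$ if in (3.3) we put $a=\frac12\nabla_xT-\xi$ and $b=\frac12\nabla_vT-\zeta$, for suitable $\xi,\zeta\ge0$ with $\xi_ix_i=\zeta_iv_i=0$. Let $N=\sqrt\Phi$ and $\pi=\sqrt T$. Since $\langle\nabla_xT,\zeta\rangle=\langle\nabla_vT,\xi\rangle=0$,

$$\langle a,b\rangle\ge\tfrac14\langle\nabla_xT,\nabla_vT\rangle\ge c\pi^3.$$

So (3.4) gives $\pi^3\le CN\eta$. Since $\nabla T=O(\pi)$, we have $b_i\le C\pi$, and (3.7) and (3.8) hold as before. Finally, $\langle a,x-\tilde x\rangle\ge-C\pi N+\langle\xi,\tilde x\rangle\ge-C\pi N$, which yields (3.6). We conclude as in Theorem 3.1. ∎

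## 4. Complexity of the Newton-gradient method

We return to the simplex. The following method is Algorithm 5.1 of [2], which builds on [5, 9]. It applies to $\Phi=\|H\|^2$, where $H$ is (1.1) or the vector of residuals in (1.2). Fix $\gamma\in(0,1)$, $\beta_1,\beta_2>0$, $\alpha\in(0,1/2)$, and an integer $\nu\ge0$. As usual, $\partial_BH(z)$ is the set of limits of Jacobians at points tending to $z$.

ALGORITHM 4.1.

Step 1. *Choose $B\in\partial_BH(z^k)$. If $d=-B^{-1}H(z^k)$ exists and satisfies*

$$\langle d,\nabla\Phi(z^k)\rangle\le-\gamma\|d\|\|\nabla\Phi(z^k)\|,\qquad\beta_1\|\nabla\Phi(z^k)\|\le\|d\|\le\beta_2\|\nabla\Phi(z^k)\|,\tag{4.1}$$

*set $d^k=d$. If not, set $d^k=-\nabla\Phi(z^k)$.*

Step 2. *Let $\tilde\Phi_k=\max\{\Phi(z^j)\mid(k-\nu)_+\le j\le k\}$. Beginning with $t=1$, multiply $t$ by factors from a fixed compact subset of $(0,1)$ until*

$$\Phi(z^k+td^k)\le\tilde\Phi_k+\alpha t\langle d^k,\nabla\Phi(z^k)\rangle.$$

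*Call this value $t_k$ and set $z^{k+1}=z^k+t_kd^k$.*

THEOREM 4.2. *Assume that $G\in\mathcal M_m(L)$, $\mu\in[0,1]$, $\varepsilon\in(0,1]$, and $\Phi_\mu(z^0)\le\theta$. Then Algorithm 4.1, applied to $\Phi_\mu$, reaches $\|H(z^k)\|\le\varepsilon$ for some*

$$k\le\frac{C}{\varepsilon^2(\mu+\varepsilon)^2}.$$

*Proof.* Write $\Phi_k=\Phi_\mu(z^k)$; these values never exceed the initial one. Both kinds of direction satisfy (4.1) with adjusted constants. By Lemmas 2.1 and 2.2, all trial points lie in a fixed ball, on which $\nabla\Phi_\mu$ is $C$-Lipschitz. Hence every $t\le c$ passes the test of Step 2, and $t_k\ge c$. Moreover, $\|\nabla\Phi_\mu(z^{k+1})\|\le C\|\nabla\Phi_\mu(z^k)\|$. Therefore

$$\Phi_{k+1}+c\,\|\nabla\Phi_\mu(z^{k+1})\|^2\le\tilde\Phi_k.\tag{4.2}$$

Put $\kappa=\mu+\varepsilon$. While $\Phi_{k+1}>\varepsilon^2$, Theorem 3.1 gives $\Phi_{k+1}(1+c\kappa^2\Phi_{k+1})\le\tilde\Phi_k$, and so

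$$1/\Phi_{k+1}\ge1/\tilde\Phi_k+c\kappa^2.$$

By induction, $\varepsilon^{-2}>1/\Phi_k\ge c\kappa^2k/(\nu+1)$ until the tolerance is met. ∎

For fixed $\mu\in(0,1]$, Theorems 2.3 and 4.2 show that the NCPs of the class $\mathcal C_n(L)$ are solved to natural residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

## 5. Worst-case examples

We now show that Theorem 4.2 is sharp jointly in $\varepsilon$ and $\mu$, and that the penalty does not give the same improvement without compactification.

THEOREM 5.1. *Let $n\ge3$. There are $L,c,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(a) *For each $\mu\in[0,1]$ there are $F\in\mathcal C_n(L)$ and $z^0=(x^0,0,0)$, with $x^0\in\mathcal S$ and $\Phi_\mu(z^0)\le\theta$, such that every run of Algorithm 4.1 on the compactification (2.4) satisfies*

$$\|H(z^k)\|>\varepsilon\quad\forall\,k\le c\,\varepsilon^{-2}(\mu+\varepsilon)^{-2}.$$

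(b) *There are $F\in\mathcal C_n(L)$ and $x^0>0$ such that, for every $\mu\ge0$, $\Psi_\mu(x^0)=O(\varepsilon^2)$ and every run of Algorithm 4.1 on $\Psi_\mu$ satisfies*

$$\|\min\{x^k,F(x^k)\}\|>\varepsilon\quad\forall\,k\le c\,\varepsilon^{-4}.$$

Small gradients are not enough for this, since steps of length $\varepsilon^3$ cross the simplex in about $\varepsilon^{-3}$ iterations. We force the iterates along a spiral valley with about $1/\delta$ turns. Spiral valleys are a classical source of counterexamples for gradient methods (see [1]), and slow examples for general smooth functions are given in [3]. Here the valley must come from a monotone operator with uniformly Lipschitz Jacobian.

Below, $0<\varepsilon\le\delta$ are sufficiently small, and constants do not depend on $\delta$.

**A monotone field with rotation.** Use polar coordinates $(r,\vartheta)$ for $y\in\mathbb R^2$, with frame $e_r,e_\vartheta$. Choose a smooth function $\beta(r)$, constant near $0$ and equal to $r^{-2}$ for $r\ge1$. Choose a smooth nondecreasing $\zeta(r)$, equal to $r^2$ near $0$ and constant for $r\ge1$. Set

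$$R(r)=\Big(\zeta(r)+\tfrac12\int_0^rt^3\beta'(t)^2\,dt\Big)^{1/2}.$$

The field $Re_r+r\beta e_\vartheta$ is linear near the origin, hence smooth. Its Jacobian in the polar frame is

$$\begin{pmatrix}R'&-\beta\\ \beta+r\beta'&R/r\end{pmatrix}.$$

The symmetric part has nonnegative diagonal and determinant $\zeta'/(2r)\ge0$, so the field is monotone. For $r\ge1$ its Jacobian is symmetric and its norm is constant. Dividing by this constant, we obtain a monotone field $U$, with bounded first and second derivatives, such that

$$U=\sqrt{1-a_0^2/r^2}\;e_r+(a_0/r)\,e_\vartheta\quad\text{for }r\ge1,\qquad0<a_0<1.$$

In that region $U'U=0$ and $\operatorname{tr}U'=(r^2-a_0^2)^{-1/2}$. Hence, with $U^\perp$ a unit vector orthogonal to $U$,

$$\langle U'd,d\rangle\ge\langle d,U^\perp\rangle^2/r\qquad(r\ge1).\tag{5.1}$$

**The valley.** Put $b_0=a_0/72$ and, for $r\ge1$,

$$\tau=r/\delta-\vartheta,\qquad V(y)=r-\delta(1+b_0\delta)\sin\tau.$$

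Writing $V_r=1-(1+b_0\delta)\cos\tau\ge-b_0\delta$, we have

$$\nabla V=V_re_r+\frac\delta r(1-V_r)e_\vartheta,\qquad\langle\nabla V,U\rangle=\Big(\sqrt{1-a_0^2/r^2}-\frac{a_0\delta}{r^2}\Big)V_r+\frac{a_0\delta}{r^2}.\tag{5.2}$$

For $1\le r\le6$, the coefficient of $V_r$ in the second formula lies in $[c,1]$, and the last term is at least $2b_0\delta$. Considering the two signs of $V_r$ gives $\langle\nabla V,U\rangle\ge\max\{b_0\delta,c|V_r|\}$. Since $\nabla V$ is bounded,

$$\langle\nabla V,U\rangle\ge b_0\delta,\qquad\|\nabla V\|^2\le C_0\langle\nabla V,U\rangle\qquad(1\le r\le6).\tag{5.3}$$

Fix the constants

$$f_0=3\max\{1,C_0\},\qquad g_0=1+\sqrt n\,(f_0+4+\sqrt n),\qquad\sigma_0=\frac{b_0}{2(g_0+1)}.$$

Let $\chi$ be smooth with $0\le\chi'\le1$, such that $\chi=0$ on $(-\infty,2]$, $\chi'=1$ on $[5/2,9/2]$, and $\chi$ is constant on $[5,\infty)$. For $\xi=(y,w,h)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$ define

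$$f=f_0+\chi\big(V(y)-\sigma_0\delta\cos h\big),\qquad g=-g_0+\frac{\sigma_0^2\delta}{b_0}h,\qquad\Gamma(\xi)=\big(fU(y),\,w,\,g\big),$$

with $f=f_0$ for $r<1$. The argument of $\chi$ differs from $r$ by at most $3\delta\le1/2$. So $f$ is smooth, $\nabla f=0$ unless $1<r<6$, and $\chi'=1$ when $3\le r\le4$.

LEMMA 5.2. *$\Gamma$ is monotone on $\mathbb R^n$, $\|\Gamma'\|\le C$, and $\|\Gamma''\|\le C/\delta$.*

*Proof.* The bounds follow from $\nabla V=O(1)$ and $\nabla^2V=O(1/\delta)$ on $1\le r\le6$. Outside this region $\Gamma'$ is clearly positive semidefinite. Inside it, write $d=(d_1U+d_2U^\perp,d_w,d_h)$ and $\nabla V=V_1U+V_2U^\perp$. By (5.1),

$$\langle\Gamma'd,d\rangle\ge\frac{f_0}6d_2^2+\frac{\sigma_0^2\delta}{b_0}d_h^2+\chi'\cdot\big(V_1d_1^2+V_2d_1d_2+\sigma_0\delta\,(\sin h)\,d_1d_h\big).$$

Complete two squares, using half of $V_1d_1^2$ in each. By (5.3), the expression in parentheses is at least $-\frac{C_0}2d_2^2-\frac{\sigma_0^2\delta}{2b_0}d_h^2$. So the right-hand side is nonnegative. ∎

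For $\omega\in(0,1]$, let $D_\omega=\operatorname{diag}(1,\dots,1,\omega)$ and $Q_\omega=\langle\Gamma,D_\omega\Gamma\rangle$. For $3\le r\le4$ we have $Q_\omega=f^2+\|w\|^2+\omega g^2$ and

$$\nabla Q_\omega=\Big(2f\nabla V,\ \ 2w,\ \ 2\sigma_0\delta\,\big(f\sin h+\omega\sigma_0g/b_0\big)\Big).\tag{5.4}$$

Let $\mathcal D=\{3\le r\le4,\ \|w\|_\infty\le1,\ |h|\le1\}$. Let $\xi^0$ be the point with $r=7/2$, $\tau=2\sqrt{b_0\delta}$, $w=0$, and $h=0$.

LEMMA 5.3. *For every $C_1$ there are $\delta_0,c>0$ with the following property. Let $0<\varepsilon\le\delta\le\delta_0$. Suppose that, whenever $\xi^0,\dots,\xi^k\in\mathcal D$,*

$$\xi^{k+1}=\xi^k-\varepsilon^2s_kD_\omega\big(\nabla Q_\omega(\xi^k)+e^k\big)+q^k,\tag{5.5}$$

*where $0\le s_k\le C_1$, $\|e^k\|\le\sigma_0\delta$, and $\sum_{j\le k}\|q^j\|\le C_1\varepsilon^2$. Then $\xi^k\in\mathcal D$ for all $k\le c(\varepsilon\delta)^{-2}$.*

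*Proof.* We use the following observation. Let $u_0=0$ and $u_{j+1}=u_j+p_j+q_j$ for $j\le k$. Suppose that $|p_j|\le1/8$, $\sum|q_j|\le1/8$, and $u_jp_j\le0$ whenever $|u_j|\ge1/2$. Then $|u_j+p_j|\le\max\{5/8,|u_j|\}$, and so $|u_{k+1}|\le5/8+\sum|q_j|\le3/4$.

Continue $\vartheta$, and with it $\tau$, along the segments $[y^j,y^{j+1}]$. Put $u_j=\tau_j/(2\sqrt{b_0\delta})-1$. Assume inductively that $\xi^j\in\mathcal D$ and $|u_j|\le1$ for $j\le k$, where $k+1\le c(\varepsilon\delta)^{-2}$.

For $1/2\le|h|\le1$ we have $f|\sin h|\ge1$ and $|\omega\sigma_0g/b_0|\le1/2$. So $\operatorname{sign}(h)\,\partial_hQ_\omega\ge\sigma_0\delta\ge\|e^j\|$. The same holds for each entry of $w$. The observation gives $|h_{k+1}|\le1$ and $\|w^{k+1}\|_\infty\le1$.

Next, Taylor's formula gives

$$V_r(y^j)=b_0\delta\,\big(2(1+u_j)^2-1\big)+O(\delta^2).$$

Hence $\operatorname{sign}(u_j)V_r(y^j)\ge b_0\delta/3$ when $|u_j|\ge1/2$. Also $\nabla V(y^j)=O(\delta)$ by (5.2), so

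$$\|y^{j+1}-y^j\|\le C\varepsilon^2\delta+\|q^j\|\le\delta.\tag{5.6}$$

On $[y^j,y^{j+1}]$ we thus have $\delta\nabla\tau=e_r(y^j)+O(\delta)$. By the mean value theorem, $u_{j+1}=u_j+p_j+q_j$ with

$$p_j=-\frac{\varepsilon^2s_j}{2\sqrt{b_0}\,\delta^{3/2}}\Big(2fV_r+\langle e_r,e^j_y\rangle+O(\delta^2)\Big),\qquad|q_j|\le C\delta^{-3/2}\|q^j\|.$$

Therefore $|p_j|\le C\delta^{3/2}$ and $\sum|q_j|\le C\delta^{1/2}$. If $|u_j|\ge1/2$, then $2f|V_r|\ge2b_0\delta$ while $\|e^j\|\le b_0\delta/2$, so $u_jp_j\le0$. The observation gives $|u_{k+1}|\le1$.

Finally, $r=\delta(\tau+\vartheta)$ and $|\vartheta_{j+1}-\vartheta_j|\le\|y^{j+1}-y^j\|$. By (5.6),

$$|r_{k+1}-7/2|\le C\delta^{3/2}+C(k+1)\varepsilon^2\delta^2\le1/2$$

if $\delta_0$ and $c$ are small. Thus $\xi^{k+1}\in\mathcal D$. ∎

**The complementarity problem.** Let $W$ be an orthogonal matrix with last column $\mathbf 1/\sqrt n$. Let $J$ be smooth and nondecreasing, with $J=0$ on $(-\infty,2]$ and $J=1$ on $[3,\infty)$. With $\bar x=\mathbf 1/(4n)$ and $\ell=1/(16n^2)$, define

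$$F(x)=\varepsilon W\Gamma(\xi)+J(h)\mathbf 1,\qquad\xi=(y,w,h)=W^T(x-\bar x)/\ell.\tag{5.7}$$

Both terms are monotone. Since $\varepsilon\le\delta$, Lemma 5.2 gives $F\in\mathcal M_n(L)$ for some $L\ge2$ depending only on $n$.

If $\|\xi\|\le2n$, then $1/(8n)\le x_i\le3/(8n)$. This covers $\operatorname{conv}\mathcal D$ and the point $\hat x$ with $\xi=(0,0,3)$. Since $F(\hat x)=\mathbf 1+O(\varepsilon)$, condition (2.3) holds and $F\in\mathcal C_n(L)$. On $\mathcal D$, the choice of $g_0$ gives

$$-C\varepsilon\le F_i\le-\varepsilon\quad\forall\,i.\tag{5.8}$$

*Proof of Theorem 5.1(b).* Start at the point with coordinates $\xi^0$, and suppose that $\xi^k\in\mathcal D$. By (5.8), the penalty vanishes near $x^k$, and the residual vector has norm between $\sqrt n\,\varepsilon$ and $C\varepsilon$. By (3.9) and $F'=O(\varepsilon)$, its Jacobian is $O(\varepsilon)$, and

$$\nabla\Psi_\mu(x^k)=2F'^TF+O(\varepsilon^3)=(\varepsilon^2/\ell)\,W\big(\nabla Q_1(\xi^k)+O(\varepsilon)\big).$$

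A Newton direction therefore has norm at least $c$ and violates (4.1). So (5.5) holds with $\omega=1$, $s_k=t_k/\ell^2$, $q^k=0$, and $\|e^k\|\le C\varepsilon$. Take $\delta=K\varepsilon$ with $K=\max\{1,C/\sigma_0\}$. Lemma 5.3 and (5.8) give the result. ∎

*Proof of Theorem 5.1(a).* Put

$$\kappa=\mu+\varepsilon,\qquad s=\mathbf 1^Tx-1,\qquad\Pi=I-\mathbf 1\mathbf 1^T/m,\qquad\bar\rho=\frac{\rho_0}{1+\rho_0},\qquad\omega=\frac1m.$$

We follow the iterates through the affine map $\xi(z)=W^T(x'-(s/m)\mathbf 1-\bar x)/\ell$. It differs from the coordinates of $x'$ in (5.7) only in the last entry, by $O(|s|)$. Choose $x^0\in\mathcal S$ with $\xi(z^0)=\xi^0$, and write $\xi^k=\xi(z^k)$. For all $k$,

$$\Phi_\mu(z^k)\le\Phi_\mu(z^0)\le C\varepsilon^2\le\theta.$$

Suppose that $\xi^0,\dots,\xi^k\in\mathcal D$. At the corresponding iterates $s=O(\varepsilon)$, so $1/(9n)\le x_i\le2$ for all $i\le m$. Lemma 2.1(i) gives $v=O(\varepsilon)$, and then $\lambda=O(\varepsilon)$. Thus $z^0,\dots,z^k$ lie in a convex set

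$$Z=\{z\mid\xi(z)\in\operatorname{conv}\mathcal D,\ \ |s|,\|v\|,|\lambda|\le C\varepsilon\}.$$

On $Z$ the same bounds on $x_i$ hold, $J=0$, and $G,G'=O(\varepsilon)$. The leading $n\times n$ block of $\Pi$ is $WD_\omega W^T$, so $\|\Pi G\|^2=\varepsilon^2Q_\omega$. In particular, $\|\Pi G\|\ge3\varepsilon$ at these iterates.

*The Newton direction is rejected.* By (3.9), the row of $B$ belonging to $\psi_i$ has entries $\partial_1\psi=O(\varepsilon)$ and $\partial_2\psi\ge1/2$, and $\psi_i=v_i\,\partial_2\psi+O(\varepsilon^2)$. This also holds for the limiting derivatives at $v_i=0$. So $Bd=-H$ implies $v+d_v=O(\varepsilon^2+\varepsilon\|d\|)$. Its first block reads

$$G+G'd_x+(\lambda+d_\lambda)\mathbf 1=v+d_v.$$

Applying $\Pi$ gives $3\varepsilon\le C(\varepsilon^2+\varepsilon\|d\|)$, so $\|d\|\ge c$. Since $\nabla\Phi_\mu=O(\varepsilon)$, the test (4.1) fails.

*The auxiliary variables settle.* Put $\tilde v=v-\bar\rho\,\Pi G$ and $\tilde\lambda=\lambda+\mathbf 1^TG/m$. Expanding squares gives

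$$\Phi_\mu=\bar\rho\|\Pi G\|^2+E+T,\qquad E=\rho_0\|\tilde\lambda\mathbf 1-\tilde v\|^2+\rho_1s^2+\|\tilde v\|^2,\qquad T=\sum_i(\psi_i^2-v_i^2).$$

On $Z$ we have $\psi_i=v_i(1+O(\kappa))$, $\partial_1\psi=O(\varepsilon\kappa)$, and $\partial_2\psi=1+O(\kappa)$. Hence

$$\nabla_xT=O(\varepsilon^2\kappa),\qquad\nabla_vT=O(\varepsilon\kappa),\qquad\nabla(\Phi_\mu-E)=O(\varepsilon\kappa).\tag{5.9}$$

The function $E$ is a positive definite quadratic form in $(s,\tilde v,\tilde\lambda)$. The Jacobian of these variables differs by $O(\varepsilon)$ from that of $(s,v,\lambda)$, which has full row rank. So $c\sqrt E\le\|\nabla E\|\le C\sqrt E$, and

$$cE-C\varepsilon^2\kappa^2\le\|\nabla\Phi_\mu\|^2\le C(E+\varepsilon^2\kappa^2)\quad\text{on }Z.\tag{5.10}$$

Let $1\le j\le k$, and let $\tilde E$ be the largest $E(z^i)$ with $(j-1-\nu)_+\le i\le j-1$. For these $i$, (5.10) gives $\|z^j-z^i\|\le C(\tilde E^{1/2}+\varepsilon\kappa)$. Inserting (5.9) and (5.10) in (4.2), we obtain, for some $c_1>0$,

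$$(1+c_1)E(z^j)\le\tilde E+C\varepsilon\kappa\big(\tilde E^{1/2}+\varepsilon\kappa\big)\le(1+c_1/2)\tilde E+C\varepsilon^2\kappa^2.$$

Define $\varrho\in(0,1)$ by $\varrho^{2(\nu+1)}=(1+c_1/2)/(1+c_1)$. Since $E(z^0)=O(\varepsilon^2)$, induction on $j$ yields

$$\sqrt{E(z^k)}\le C\varepsilon(\kappa+\varrho^k).\tag{5.11}$$

*The iterates follow the valley.* We have $\rho_0(G+\lambda\mathbf 1-v)=\bar\rho\,\Pi G+O(\sqrt E)$. By (5.9), (5.11), and $G'=O(\varepsilon)$,

$$\Pi\nabla_x\Phi_\mu(z^k)=\bar\rho\,\Pi\nabla_x\|\Pi G\|^2+O\big(\varepsilon^2\kappa+\varepsilon^2\varrho^k\big).$$

Now $\xi^{k+1}-\xi^k=-(t_k/\ell)W^T(\Pi\nabla_x\Phi_\mu(z^k))'$. By (5.4), changing $h$ by $O(\varepsilon)$ changes $\nabla Q_\omega$ by $O(\varepsilon)$. So (5.5) holds with

$$s_k=\bar\rho\,t_k/\ell^2,\qquad\|e^k\|\le C_2\kappa,\qquad\|q^k\|\le C\varepsilon^2\varrho^k.$$

These bounds fix $C_1$, and hence $\delta_0$, in Lemma 5.3. Let $K=\max\{1,C_2/\sigma_0\}$.

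If $K\kappa\le\delta_0$, take $\delta=K\kappa$. The lemma gives $\xi^k\in\mathcal D$ for $k\le c(\varepsilon\kappa)^{-2}$.

If $K\kappa>\delta_0$, take $\delta=\delta_0$. The steps in (5.5) are $O(\varepsilon^2)$, and $\xi^0$ is at distance $1/2$ from the boundary of $\mathcal D$. So $\xi^k\in\mathcal D$ for $k\le c\varepsilon^{-2}$. Since $\kappa>\delta_0/K$, this gives the same conclusion with another $c$.

Finally, at these iterates $|\psi_i|\ge|v_i|/2$. Therefore

$$\Phi_\mu\ge\tfrac14(\Phi_\mu-T)\ge\tfrac14\bar\rho\,\|\Pi G\|^2>\bar\rho\,\varepsilon^2.$$

Carrying out the construction with $\varepsilon/\sqrt{\bar\rho}$ in place of $\varepsilon$ proves (a). ∎

## 6. Final remarks

Compactification has a benefit beyond bounded level sets. The penalty in $\psi_\mu$ acts only on positive residuals, and Theorems 3.1 and 3.2 show that a bounded domain is exactly what makes this sufficient. On the simplex, the penalty changes the order of the worst case as soon as $\mu\gg\varepsilon$. For $\varepsilon\le\mu\le1$ it saves a factor of order $(\mu/\varepsilon)^2$.

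These are worst-case statements. The constants depend on the dimension, and the examples depend on $\varepsilon$. The lower bounds use the safeguard (4.1) and the restriction $t_k\le1$, so they do not cover unsafeguarded Newton methods or long spectral steps. A strong sensitivity to this safeguard was already observed in the experiments of [2]. Nor do we claim optimality among all methods for monotone problems: extragradient-type methods reduce the dual gap to $\varepsilon$ in $O(1/\varepsilon)$ iterations [13].

The spiral uses a nonlinear operator. The worst-case order for affine monotone operators and $\mu=0$ is left open.
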